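# A Staircase Law for Objective Reduction: The Worst-Case Share of Trade-Offs That Fewer Objectives Can Keep

Claude

*Autonomous unpublished manuscript*

**Abstract**

Objective reduction replaces the $k$ objectives of a problem by $r<k$ new ones. If the new objectives respect Pareto dominance, the price is that some incomparable solution pairs, or trade-offs, become comparable. This study determines how many objectives are needed to keep a given share of the trade-offs, in the worst case over finite solution sets. The new objectives may be arbitrary nondecreasing functions of the old ones, chosen for the instance.

First, we show that the answer is a staircase. For every integer $j\ge1$ and every fixed share strictly between $1/(2j+1)$ and $1/(2j-1)$, $\Theta(k^{1/j})$ objectives are sufficient and, in the worst case, necessary. Objective subsets and nonnegative weighted sums need $\Omega(k)$ objectives for every fixed positive share. Second, our bounds are uniform in $j$, so the worst-case share is $(1+o(1))\log r/(2\log k)$ whenever $r\to\infty$ and $\log r=o(\log k)$. Third, for fixed $j$ we give a black-box algorithm that samples $O(k^{1/j})$ solutions. It attains the share $1/(2j-1)$ under the sampling distribution on the entire finite search space, in expectation and up to any fixed additive error in the probability of incomparability.

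**Keywords**

Many-objective optimization, objective reduction, feature extraction, Pareto dominance, order dimension.

## 1 Motivation

A problem with many objectives is easier to search and to inspect if a few objectives can stand in for all of them. Brockhoff and Zitzler (2009) gave this idea a formal basis by comparing the dominance relations before and after a reduction. Their algorithms look for a small objective subset that leaves the relation intact or changes it by a small error. Such a subset need not exist. This raises a more basic question: how much of the dominance structure can be saved on *every* problem, without any assumption of redundancy?

Two options that Brockhoff and Zitzler mention but do not pursue lead to an answer. One is to construct new objectives instead of selecting old ones. The other is to count the solution pairs on which the two relation graphs differ. We require that no dominance is destroyed, and we count the incomparable pairs that stay incomparable.

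One might expect the share of surviving pairs to be proportional to the number of remaining objectives. For subsets and nonnegative weighted sums, nothing better is possible in the worst case. Nonlinear aggregation behaves quite differently. Keeping 34% of the pairs requires a number of objectives linear in $k$, but keeping 33% requires only $\Theta(\sqrt k)$. The order $\sqrt k$ is still necessary for 21%, whereas $\Theta(k^{1/3})$ objectives are needed for 19%. The pattern continues with one step at the reciprocal of each odd integer.

The contributions are:

- The worst-case share of trade-offs kept by $r$ objectives, with the exact height of every step and its location up to a constant factor (Theorem 1);
- Matching instances with binary objectives, on which every lost trade-off causes the largest possible $\delta$ error;
- A sampling algorithm that reaches any fixed step up to an additive error, and whose cost does not depend on the size of the search space (Theorem 2);
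- A construction whose constants do not depend on the step (Theorem 3), and a decomposition that turns additive guarantees into relative ones (Theorem 4).

Section 2 discusses earlier work. Section 3 states the main theorem and proves its negative half, Section 4 gives the constructions, and Section 5 describes what follows for offline and online reduction. The longer proofs are in the appendices.

## 2 Related Work

### 2.1 Omission and Aggregation of Objectives

Brockhoff and Zitzler (2009) proved that finding minimum objective subsets is $\mathcal{NP}$-hard and gave exact and greedy algorithms. They later proposed heuristics for aggregation by weighted sums (Brockhoff and Zitzler, 2010). Karzand (2027) characterizes the number of linear scores needed to preserve comparisons exactly and, for several geometries, up to a tolerance. Nonlinear maps into the plane that convey dominance information have been used for visualization (Fieldsend and Everson, 2013). These studies do not determine the share of incomparable pairs that can be kept on every instance.

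### 2.2 Order Dimension

The least number of arbitrary objectives that reproduces a partial order is its dimension (Dushnik and Miller, 1941). The largest number of incomparable pairs that *two* objectives can keep is the linear extension diameter of Felsner and Reuter (1999).

The closest earlier work is by Brightwell and Keller (2015). In the notation of Section 3, they proved $2/k\le\rho(k,2)\le27/\log k$ for large $k$. Their lower bound averages over the given objectives, and for $r$ objectives this argument yields only a share of order $r/k$. Their upper bound stacks expander graphs, as does a construction of Fox (2006). Our instances are layered in the same spirit. In place of expanders they use the union of independent samples, an idea familiar from the threshold theorem of Bollobás and Thomason (1987). Our subject is the range of growing $r$, where the steps appear.

The pairing of $2j-1$ with a $j$th root also occurs in embeddings of finite metric spaces into $\ell_\infty$ (Matoušek, 1996). There the root is taken of the number of points, whereas our bounds do not depend on the number of solutions. None of the results cited in this section is needed in the proofs.

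## 3 Theoretical Foundations

### 3.1 Compliant Objectives and Trade-Offs

An *instance* consists of a finite set $A$ of $m$ solutions and objectives $\mathcal F=\{f_1,\dots,f_k\}$ to be minimized. Write $f=(f_1,\dots,f_k)$, and $x\preceq_{\mathcal F}y$ if $f_i(x)\le f_i(y)$ for all $i$. A *trade-off* is an unordered pair of incomparable solutions, and $\operatorname{inc}(\mathcal F)$ is the number of trade-offs.

**DEFINITION 1:** *A function $g:A\to\mathbb R$ is* compliant *if $x\preceq_{\mathcal F}y$ implies $g(x)\le g(y)$. An* $r$-reduction *is a set $\mathcal G$ of at most $r$ compliant functions. It* keeps *a pair if two of its functions order the pair strictly and in opposite ways.*

The compliant functions are exactly the nondecreasing functions of the objective vector. Every kept pair is a trade-off of $\mathcal F$, and $\operatorname{inc}(\mathcal G)$ is the number of kept pairs.

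The maximum $\delta$ error of Brockhoff and Zitzler (2009) admits no general guarantee, even for this large class of reductions.

**Example 1** Let $k\ge3$, and take the objective vectors $e_i$ and $\mathbf 1-e_i$ for $1\le i\le k$, the standard example of dimension theory. Since $e_i\le\mathbf 1-e_l$ for $l\ne i$, a compliant function strictly prefers $\mathbf 1-e_i$ to $e_i$ for at most one $i$. With fewer than $k$ functions, some $e_i$ therefore weakly dominates $\mathbf 1-e_i$. The error is $\delta=1$, the whole objective range.

We therefore count trade-offs.

**DEFINITION 2:** *The* guaranteed share *is*
$$\rho(k,r):=\inf_{(A,\mathcal F)}\ \max_{\mathcal G}\ \frac{\operatorname{inc}(\mathcal G)}{\operatorname{inc}(\mathcal F)},$$
*where the infimum is over all instances with $k$ objectives and at least one trade-off, and the maximum is over their $r$-reductions.*

**Example 2** Let $f(x_i)=3i\cdot\mathbf 1$ and $f(y_i)=(3i+1)\mathbf 1-2e_i$ for $1\le i\le k$, where $k\ge2$. The trade-offs are the $k$ pairs $\{x_i,y_i\}$. A nonnegative weighted sum strictly prefers $y_i$ to $x_i$ only if $f_i$ carries more than half of the weight. Hence $r$ such sums, and in particular $r$ original objectives, keep a share of at most $r/k$.

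A set $S\subseteq A$ is an *up-set* if $x\in S$ and $x\preceq_{\mathcal F}y$ imply $y\in S$. Its indicator function is compliant, and its complement is a *down-set*. A *rank instance* is an instance in which every $f_i$ is a bijection onto $\{1,\dots,m\}$. We will use three elementary operations.

**LEMMA 1:**

*(i) A compliant function on $B\subseteq A$ extends to a compliant function on $A$.*

*(ii) Let $B_1,\dots,B_p$ be a partition of $A$ such that $x\preceq_{\mathcal F}y$, $x\in B_s$ and $y\in B_t$ imply $s\le t$. Then $r$-reductions of the parts can be concatenated into one $r$-reduction of $A$ that keeps all pairs kept in the parts.*

*(iii) Every instance has an associated rank instance with the same $k$ and the same trade-offs, such that each $r$-reduction of the rank instance yields one of the original instance that keeps at least as many pairs.*

PROOF: For (i), give $x$ the value $\max\{g(y):y\in B,\ y\preceq_{\mathcal F}x\}$, or the value $\min g$ if there is no such $y$. For (ii), add a sufficiently large multiple of $s$ to the functions on $B_s$.

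For (iii), rank by $f_i$, break ties by the lexicographic order of the objective vectors, and break the remaining ties by a fixed order of $A$. This changes the dominance relation only within classes of equal objective vectors. Given a reduction of the rank instance, choose a uniformly random representative of each class independently, and give its values to the whole class. The result is compliant with $\mathcal F$, and the expected number of kept pairs is unchanged. □

### 3.2 The Staircase

**THEOREM 1:** *For every $\varepsilon>0$ there is a constant $C$, depending only on $\varepsilon$, such that the following holds for all integers $k,r\ge2$ and $j\ge1$.*

*(a) If $r\ge Ck^{1/j}$, then $\rho(k,r)\ge\dfrac{1-\varepsilon}{2j-1}$.*

*(b) If $j\ge2$ and $r\le k^{1/(j-1)}/C$, then $\rho(k,r)\le\dfrac{1+\varepsilon}{2j-1}$. This already holds for instances with objective values in $\{0,1\}$.*

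Part (b) is proved in Section 3.3 and part (a) in Section 4.

**COROLLARY 1:**

*(i) Fix $j\ge1$ and $\beta$ with $1/(2j+1)<\beta<1/(2j-1)$. The least $r$ with $\rho(k,r)\ge\beta$ is $\Theta(k^{1/j})$.*

*(ii) If $0<\alpha<1$ and $1/\alpha$ is not an integer, then*
$$\lim_{k\to\infty}\rho\big(k,\lfloor k^\alpha\rfloor\big)=\frac1{2\lceil1/\alpha\rceil-1}.$$

*(iii) If $r\to\infty$ and $\log r=o(\log k)$, then $\rho(k,r)=(1+o(1))\dfrac{\log r}{2\log k}$.*

*(iv) Uniformly for $2\le r\le k$, we have $\rho(k,r)=\Theta(\log r/\log k)$.*

PROOF: For (i), choose $\varepsilon$ small, and apply (a) with $j$ and (b) with $j+1$. For (ii), apply both parts with $j=\lceil1/\alpha\rceil$.

For (iii), apply (a) with $j=\lceil\log k/\log(r/C)\rceil$ and (b) with $j=1+\lfloor\log k/\log(Cr)\rfloor$, and let $\varepsilon\to0$.

For (iv), take $\varepsilon=1/2$ and assume $C\ge2$. The same choices of $j$ give the upper bound, which is trivial if $j=1$, and the lower bound for $r\ge C^2$. For smaller $r$, start with $r_0=\lceil C^2\rceil$ functions, which keep a share of $\Omega(1/\log k)$ by (a). Some two of them keep at least a fraction $1/\binom{r_0}2$ of these pairs. □

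### 3.3 Instances That Limit Every Reduction

The instances consist of many layers of equal size. A typical solution is incomparable to most solutions in $2j-1$ layers, including its own. A reduction can keep little more than the pairs inside the layers.

PROOF OF THEOREM 1(b): Let $0<\varepsilon\le1/4$, and put
$$\Delta=\lceil r/\varepsilon\rceil+1,\qquad T=\lceil j/\varepsilon\rceil,\qquad R=\lceil4\Delta^{j-1}\ln(1/\varepsilon)\rceil .$$
Take a finite set $V_1$ with at least $\Delta^{j-1}/\varepsilon$ elements, and let $V_{t+1}=V_t^\Delta$ for $t<T$. An element $y\in V_{t+s}$ unfolds into a list of $\Delta^s$ elements of $V_t$, its *entries* in $V_t$. For $s=0$ the only entry is $y$ itself. If $y$ is uniformly distributed, then its entries in $V_t$ are independent and uniform. Layer $A_t$ consists of $N=|V_T|$ solutions, namely $N/|V_t|$ copies of each element of $V_t$.

For each $t$ we introduce $R+1$ binary objectives. One is the indicator of $A_t\cup\dots\cup A_T$. Each of the other $R$ is generated by marking the elements of $V_t$ independently with probability $p=1/(2\Delta^{j-1})$. It takes the value 1 exactly on the solutions in layers $t,\dots,T$ that have a marked entry in $V_t$. Whatever the marks are, every solution is weakly dominated by all copies of its entries.

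*The number of trade-offs.* Let $x\in A_t$ and $y\in A_{t+s}$ be independent and uniform, where $0\le s<j$. The probability that $x$ is a copy of an entry of $y$ is at most $\varepsilon$. Otherwise, each random objective of layer $t$ is 1 at $x$ and 0 at $y$ with probability at least $p(1-\Delta^sp)\ge p/2$. So one of the $R$ objectives has this property with probability at least $1-\varepsilon$. The opposite inequality is supplied by an indicator if $s\ge1$, and by the symmetric argument if $s=0$.

Thus $x$ and $y$ are incomparable with probability at least $1-3\varepsilon$. We can therefore fix the marks so that
$$\operatorname{inc}(\mathcal F)\ge(1-3\varepsilon)(T-j)\big(j-\tfrac12\big)N^2\ge(1-3\varepsilon)(1-\varepsilon)\big(j-\tfrac12\big)TN^2 .$$

*The number of kept pairs.* Let $g$ be compliant and $s\ge1$. Note that $g$ takes equal values on copies of the same element. If $g(x)>g(y)$ for $x\in A_t$ and $y\in A_{t+s}$, then $g(x)$ exceeds the value of $g$ on all $\Delta^s$ entries of $y$ in $V_t$. For independent uniform $x$ and $y$, this has probability at most $1/(\Delta^s+1)$ by symmetry. Every $r$-reduction consequently satisfies
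$$\operatorname{inc}(\mathcal G)\le\frac{TN^2}2+rTN^2\sum_{s\ge1}\Delta^{-s}\le\big(\tfrac12+\varepsilon\big)TN^2 .$$

The kept share is at most $(1+O(\varepsilon))/(2j-1)$. Since $j\le2^{j-1}$ and $\Delta\le3r/\varepsilon$, the number $T(R+1)$ of objectives is at most $(Cr)^{j-1}$ for a constant $C$ depending only on $\varepsilon$. By hypothesis this is at most $k$, and we repeat objectives to obtain exactly $k$. Rescaling $\varepsilon$ completes the proof. □

All objectives here are binary, so each lost trade-off has $\delta$ error 1. The bound thus persists if we forgive all losses with error at most $\delta$, for any $\delta<1$.

## 4 Computing Reductions

We first prove guarantees with an additive error, separately for small and for large $j$. Section 4.3 then removes the additive error.

### 4.1 A Sampling Algorithm

Let $X$ be a finite search space with a probability distribution $\mu$. Give the pair $\{x,y\}$ the *weight* $\mu(x)\mu(y)$, and let $\operatorname{inc}_\mu$ denote the total weight of the incomparable pairs.

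Introduce two symbols $\top$ and $\bot$ with $f_i(\top)=+\infty$ and $f_i(\bot)=-\infty$. For $u\in X\cup\{\top\}$ and $v\in X\cup\{\bot\}$, the *clipped objective vector* of $x$ has the coordinates
$$f_i^{u,v}(x):=\max\big\{f_i(v),\ \min\{f_i(x),f_i(u)\}\big\}.$$

> **Algorithm 1** Clipped lexicographic objectives
>
> 1. Let $g_0$ rank the solutions by the lexicographic order of $f$.
> 2. **for** $t=1,\dots,R$, with all random choices independent, **do**
>    - with probability $1/2$ set $u:=\top$, otherwise draw $u$ from $\mu$;
>    - with probability $1/2$ set $v:=\bot$, otherwise draw $v$ from $\mu$;
>    - draw a uniformly random order of the $k$ coordinates;
>    - let $g_t$ rank the solutions lexicographically by $f^{u,v}$, read in this order.
> 3. Output $\mathcal G=\{g_0,\dots,g_R\}$.

Equal vectors receive equal ranks, so all functions are compliant. The ranks need not be computed, because two solutions can be compared in $g_t$ in time $O(k)$. Lexicographic comparison in a random order is known from lexicase selection (Spector, 2012). Here it is combined with goals and caps taken from random solutions.

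**THEOREM 2:** *Let $j\ge2$ be an integer, $0<\xi<1$, and $R\ge8j^4\xi^{-2j}k^{1/j}$. For all finite $X$, all $\mu$ and all $\mathcal F$, the output of Algorithm 1 satisfies*
$$\mathbb E\big[\operatorname{inc}_\mu(\mathcal G)\big]\ge\frac{\operatorname{inc}_\mu(\mathcal F)}{2j-1}-4\xi .$$

The proof is in Appendix A. It considers walks whose steps the algorithm rarely reverses. Along a typical such walk, each step divides the bound on the number of objectives that prefer the end to the start by $k^{1/j}$. After $j$ steps no such objective is left. Almost every lost trade-off can thus be assigned one of the lengths $1,\dots,j-1$. Each length accounts for at most about twice the kept weight, which gives the factor $1+2(j-1)$.

### 4.2 A Construction for Large $j$

The constant in Theorem 2 grows with $j$. A different construction avoids this. It cuts the instance into intervals and greedily peels blocks off each interval, within which almost all pairs can be kept.

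**THEOREM 3:** *Let $1/\varepsilon\ge12$, $j\ge\varepsilon^{-10}$ and $b\ge2$ be integers with $b^j\ge k$. Every rank instance with $m$ solutions and $k$ objectives has an $\varepsilon^{-3}b$-reduction $\mathcal G$ with*
$$\operatorname{inc}(\mathcal G)\ge\frac{\operatorname{inc}(\mathcal F)-11\varepsilon m^2}{2j-1}.$$

The proof is in Appendix B.

### 4.3 From Additive to Relative Error

The two preceding theorems say little if $\operatorname{inc}(\mathcal F)$ is much smaller than $m^2$. Two further objectives, based on the numbers of dominating and dominated solutions, reduce this case to the dense one. An *interval* of a rank instance is a set of solutions that are consecutive in $f_1$.

**THEOREM 4:** *Let $0<\varepsilon<1$ and $\gamma=(\varepsilon/22)^6$. Every rank instance has compliant functions $g^-,g^+$ and pairwise disjoint intervals with the following properties. Each of the intervals $I$ contains at least $\gamma|I|^2$ trade-offs. All but at most $\varepsilon\operatorname{inc}(\mathcal F)$ trade-offs are kept by $\{g^-,g^+\}$ or lie inside one of the intervals.*

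The proof is in Appendix C.

PROOF OF THEOREM 1(a): We first claim that for each $0<\eta<1$ there is a constant $C_1(\eta)$ such that, for every $j\ge1$, every rank instance has a $C_1k^{1/j}$-reduction with
$$\operatorname{inc}(\mathcal G)\ge\frac{\operatorname{inc}(\mathcal F)-\eta m^2}{2j-1}.\tag{1}$$
Choose an integer $1/\varepsilon_0\ge12/\eta$, and put $j_0=\varepsilon_0^{-10}$. For $j=1$, take $\mathcal G=\mathcal F$. For $2\le j<j_0$, apply Theorem 2 to the uniform distribution on $A$ with $\xi=\eta/(8j_0)$. For $j\ge j_0$, apply Theorem 3 with $\varepsilon_0$ and $b=\lceil k^{1/j}\rceil\le2k^{1/j}$. This proves the claim.

By Lemma 1(iii), it suffices to treat rank instances, and we may assume $\varepsilon<1$. Apply Theorem 4, and then apply (1) with $\eta=\varepsilon\gamma$ to each interval after reranking it. In each interval this keeps a share of at least $(1-\varepsilon)/(2j-1)$. Concatenate these reductions, using constant functions on the gaps, and add $g^-$ and $g^+$. The resulting set of at most $C_1k^{1/j}+2$ functions keeps at least $(1-\varepsilon)^2\operatorname{inc}(\mathcal F)/(2j-1)$ pairs. Rescaling $\varepsilon$ completes the proof. □

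## 5 Applications

### 5.1 Offline Objective Reduction

Suppose that a set of evaluated solutions is given. For fixed $j$ and $\varepsilon$, Theorems 2 and 4 yield a randomized polynomial-time algorithm that produces $O(k^{1/j})$ objectives and keeps an expected share of at least $(1-\varepsilon)/(2j-1)$. The only search needed in Theorem 4 is over $O(m)$ shifts of a grid.

Adding a sufficiently small positive multiple of $f_1+\dots+f_k$ to each new objective loses no kept pair and preserves strict dominance. Every solution that is nondominated after the reduction is then nondominated in the original instance. The converse is not guaranteed. Note also that the difficulty lies in sets that contain dominated solutions, such as populations or whole search spaces. A set of mutually incomparable solutions can always be represented by two opposite rankings.

### 5.2 Online Objective Reduction

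During search, a reduction must also apply to solutions that have not been seen yet. Algorithm 1 evaluates at most $2R$ solutions, and its guarantee concerns fresh draws from $\mu$. If two such draws are incomparable under $\mathcal F$ with probability $p$, they are incomparable under $\mathcal G$ with probability at least $p/(2j-1)-8\xi$, averaged over the choices of the algorithm. Weak dominance is respected on all of $X$.

The distribution $\mu$ is arbitrary. It may, for example, be the current offspring distribution of an evolutionary algorithm. The new objectives still depend on all $k$ original values, so they lower the dimension seen by selection but not the cost of an evaluation.

## 6 Conclusion

We have determined, up to a constant factor, how many compliant objectives are needed in the worst case to keep a fixed share of the trade-offs, for every share other than the reciprocals of the odd integers. The answer changes by a power of $k$ at each of $1/3,1/5,1/7,\dots$. For every $\alpha>0$, a positive share depending only on $\alpha$ can be kept with $O(k^\alpha)$ objectives on every instance. Omission and nonnegative weighted sums cannot achieve this for $\alpha<1$.

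The results are asymptotic, and the constants in the proofs are far too large to predict the behavior for a few dozen objectives. The exact shape of the transitions at $r=\Theta(k^{1/j})$ remains open, as does the practical effect of clipped lexicographic objectives on search.

## Appendix A Analysis of the Sampling Algorithm

PROOF OF THEOREM 2: We may assume that $\mu$ has full support. Put
$$\kappa=\frac1{2jk^{1/j}},\qquad\tau_s=\xi^{2(s-1)},\qquad\theta=\frac{\xi\kappa\tau_j}{4j^3},$$
so that $R\ge1/(\theta\xi)$.

For given $u$ and $v$, the probability that the random lexicographic order strictly prefers $y$ to $x$ is
$$q_{u,v}(x,y)=\frac{|\{i:f_i^{u,v}(y)<f_i^{u,v}(x)\}|}{|\{i:f_i^{u,v}(y)\ne f_i^{u,v}(x)\}|},\tag{2}$$
where $0/0:=0$. Let $d(x,y)$ be the expectation of (2) over the algorithm's choice of $u$ and $v$.

Consider a pair with $g_0(x)<g_0(y)$. Call it *loose* if $d(x,y)\ge\theta$. Otherwise call it *firm* and write $x\to y$. Let $\Lambda$ be the total weight of the loose pairs. Each loose pair is kept with probability at least $1-e^{-\theta R}\ge1-\xi$, so
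$$\mathbb E[\operatorname{inc}_\mu(\mathcal G)]\ge\Lambda-\xi.\tag{3}$$
It remains to bound the weight of the firm trade-offs. For independent draws $z_1,\dots,z_{s-1}$ from $\mu$, define
$$W_s(x,y)=\Pr[x\to z_1\to\dots\to z_{s-1}\to y].$$
In particular, $W_1$ is the indicator of $x\to y$.

*Step 1: Pairs joined by many long walks.* Draw $z_0,\dots,z_j$ independently from $\mu$. Suppose that $z_0\to\dots\to z_j$ and $z_0\not\preceq_{\mathcal F}z_j$. By Lemma 2 below, $q_{u,v}(z_t,z_{t+1})>\kappa$ for some $t$, some $u\in\{\top,z_0,\dots,z_{t-1}\}$ and some $v\in\{\bot,z_{t+2},\dots,z_j\}$. There are at most $j^3$ choices for $t$ and the positions of $u$ and $v$.

Fix such a choice, and condition on a firm pair $(z_t,z_{t+1})$. Then $(u,v)$ is distributed as in one of the four equally likely cases of Algorithm 1. The conditional expectation of $q_{u,v}(z_t,z_{t+1})$ is therefore at most $4\theta$. Markov's inequality and a union bound give
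$$\sum_{x\not\preceq_{\mathcal F}y}\mu(x)\mu(y)W_j(x,y)\le\frac{4j^3\theta}\kappa=\xi\tau_j .$$
The firm trade-offs with $W_j\ge\tau_j$ thus have weight at most $\xi$.

*Step 2: The remaining pairs.* Since $W_1=\tau_1=1$ on firm pairs, every other firm trade-off belongs to one of the sets
$$H_s=\{(x,y)\text{ a firm trade-off}:\ W_s(x,y)\ge\tau_s,\ W_{s+1}(x,y)<\tau_{s+1}\},\qquad1\le s<j .$$
This is an approximate form of the classification by longest chains of Mirsky (1971). We show that each $H_s$ has weight at most $2\Lambda+5\xi$.

Put $U(x)=\{y:(x,y)\in H_s\}$ and $D(y)=\{x:(x,y)\in H_s\}$. For $(x,y)\in H_s$, splitting off the last or the first step of a walk of length $s+1$ gives
$$\mu\{z\in U(x):z\to y\}<\xi^2,\qquad\mu\{z\in D(y):x\to z\}<\xi^2.\tag{4}$$
Hence the firm pairs inside $U(x)$ have weight at most $\xi^2$. By Markov's inequality, the elements $y\in U(x)$ with $\mu\{z\in U(x):y\to z\}>\xi$ have measure at most $\xi$. Discard the corresponding pairs $(x,y)$. Symmetrically, discard the pairs with $\mu\{z\in D(y):z\to x\}>\xi$. The discarded weight is at most $2\xi$. The sets $U(x)$ and $D(y)$ are not redefined.

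Let $(x,y)$ be a pair that was not discarded. If $f(v)=f(y)$, then $q_{\top,v}(x,y)=1$, because $x\not\preceq_{\mathcal F}y$. As the pair is firm, the solutions with objective vector $f(y)$ have measure less than $4\theta\le\xi$. The same holds for $f(x)$, since $q_{u,\bot}(x,y)=1$ when $f(u)=f(x)$.

Let $\varphi(z)$ be $3\xi$ plus the measure of the solutions that form a loose pair with $z$. Every $z\in U(x)$ satisfies $f(z)=f(y)$, $z\to y$ or $y\to z$, or it forms a loose pair with $y$. Each of the first three cases has measure at most $\xi$. Together with the symmetric argument, this gives
$$\mu(U(x))\le\varphi(y),\qquad\mu(D(y))\le\varphi(x).$$
By the inequality of arithmetic and geometric means,
$$1\le\frac12\left(\frac{\varphi(x)}{\mu(U(x))}+\frac{\varphi(y)}{\mu(D(y))}\right).$$
Multiply by $\mu(x)\mu(y)$ and sum over the pairs that were not discarded. Their weight is at most $\sum_z\mu(z)\varphi(z)=2\Lambda+3\xi$, which proves the bound on $H_s$.

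Altogether,
$$\operatorname{inc}_\mu(\mathcal F)\le\Lambda+\xi+(j-1)(2\Lambda+5\xi)\le(2j-1)(\Lambda+3\xi),$$
and the theorem follows from (3). □

**LEMMA 2:** *Let $j\ge2$, $\kappa=1/(2jk^{1/j})$ and $z_0,\dots,z_j\in X$. Suppose that $q_{u,v}(z_t,z_{t+1})\le\kappa$ for all $0\le t<j$, all $u\in\{\top,z_0,\dots,z_{t-1}\}$ and all $v\in\{\bot,z_{t+2},\dots,z_j\}$. Then $z_0\preceq_{\mathcal F}z_j$.*

PROOF: For $a<c$, let $N_{a,c}=|\{i:f_i(z_c)<f_i(z_a)\}|$. The choice $(u,v)=(\top,\bot)$ in (2) gives $N_{t,t+1}\le\kappa k$.

Let $c\ge a+2$, and clip with $(u,v)=(z_a,z_c)$. For every $i$ counted by $N_{a,c}$, the clipped coordinate is smaller at $z_c$ than at $z_a$. It therefore decreases strictly from $z_t$ to $z_{t+1}$ for some $a\le t<c$. This decrease remains strict if $u$ is replaced by $\top$ or $v$ by $\bot$. We use (2) to bound the number of such coordinates for each $t$.

- If $a<t<c-1$, use $(z_a,z_c)$. Only $N_{a,c}$ clipped coordinates are nonconstant, so the number is at most $\kappa N_{a,c}$.
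- If $t=c-1$, use $(z_a,\bot)$. The clipped values of $z_{c-1}$ and $z_c$ differ only where one of them is better than $z_a$. The number is at most $\kappa(N_{a,c-1}+N_{a,c})$.
- If $t=a$, use $(\top,z_c)$. The clipped values of $z_a$ and $z_{a+1}$ differ only where one of them is worse than $z_c$. The number is at most $\kappa(N_{a,c}+N_{a+1,c})$.

Adding these bounds and using $\kappa j\le1/2$ yields
$$N_{a,c}\le2\kappa\,(N_{a,c-1}+N_{a+1,c}).$$
By induction on $c-a$, we obtain $N_{0,j}\le\kappa k(4\kappa)^{j-1}$. This is at most $1/4$, since $4\kappa\le k^{-1/j}$. Hence $N_{0,j}=0$. □

## Appendix B Correctness of the Construction for Large $j$

PROOF OF THEOREM 3: Put $T=\varepsilon^{-2}$ and $\xi=\varepsilon^3$. If $m\le\varepsilon^{-3}$, the indicators of the $m$ up-sets $\{y:x\preceq_{\mathcal F}y\}$ keep all trade-offs. Otherwise, delete fewer than $T$ solutions to make $m$ divisible by $T$, and rerank. This removes at most $\varepsilon m^2$ trade-offs. By Lemma 1(i), it suffices to treat the case $m=Th$, with $10\varepsilon$ in place of $11\varepsilon$.

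If some two compliant functions keep at least $m^2/j$ pairs, we are done. Since $m^2/j\le\xi^2h^2$, we may assume that
$$\text{any two compliant functions keep fewer than }\xi^2h^2\text{ pairs.}\tag{5}$$
For $1\le e\le T$, let $I_e=\{x:(e-1)h<f_1(x)\le eh\}$. Call a set *small in $I_e$* if it has at most $\xi h$ elements in $I_e$.

*Step 1: The reduction.* Let $M^*=b^{\lfloor\varepsilon j\rfloor}$. Let $M_e$ be the largest integer $M\le M^*$ with the following property: every union of at most $M$ up-sets that are small in $I_e$ misses more than $\xi h$ elements of $I_e$, and the same holds for down-sets. The value $M=1$ qualifies. Put $\ell_e=1+\log_bM_e$, so that $0\le\ell_e-1\le\varepsilon j$.

If $M_e<M^*$, then $M_e+1\le b^{\lfloor\ell_e\rfloor}$ small up-sets, or as many small down-sets, cover all but at most $\xi h$ elements of $I_e$. Lemma 3 below gives an $\varepsilon^{-2}b$-reduction of $I_e$ that keeps at least $(1-6\varepsilon)h^2/(2\ell_e)$ pairs.

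If $M_e=M^*$, then $\ell_e>\varepsilon j$. These intervals contribute at most $Th^2/(\varepsilon j)=\varepsilon m^2/j$ to the sum
$$S:=\sum_{e=1}^T\frac{h^2}{\ell_e}.$$
Concatenation therefore gives an $\varepsilon^{-2}b$-reduction $\mathcal G$ with
$$\operatorname{inc}(\mathcal G)\ge\frac{1-6\varepsilon}2\Big(S-\frac{\varepsilon m^2}j\Big).\tag{6}$$
It remains to bound $\operatorname{inc}(\mathcal F)$ in terms of $S$.

*Step 2: Exceptional solutions.* For $1\le i\le k$ and $1\le a\le c\le T$, define
$$U_{i,c}=\{x:f_i(x)>(c-1)h\},\qquad D_{i,c}=\{x:f_i(x)\le ch\},\qquad\Pi(a,c)=\prod_{a<e<c}M_e,$$
where empty products equal 1. We claim that for $a<c$, every union of at most $\Pi(a,c)$ of the sets $U_{1,c},\dots,U_{k,c}$ is small in $I_a$. The proof is by downward induction on $a$.

Let $a=c-1$. The sets $U_{i,c}\setminus U_{1,c}$ and $U_{1,c}\setminus U_{i,c}$ have equal size, and the indicators of $U_{i,c}$ and $U_{1,c}$ keep all pairs between them. By (5), this size is less than $\xi h$. As $I_a$ is disjoint from $U_{1,c}$, the set $U_{i,c}$ is small in $I_a$.

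Let $a<c-1$. By induction, the union $V$ in question is a union of at most $M_{a+1}$ up-sets that are small in $I_{a+1}$. It thus misses more than $\xi h$ elements of $I_{a+1}$. The indicator of $V$ and $f_1$ keep all pairs between $V\cap I_a$ and $I_{a+1}\setminus V$. By (5), $V$ is small in $I_a$. This proves the claim.

For each $a<c$, successively choose $\Pi(a,c)$ of the sets $U_{i,c}$, repetitions allowed, each covering as many new elements of $I_a$ as possible. Call the covered elements of $I_a$ *exceptional*. There are at most $\xi h$ of them, and the increments are nonincreasing. So every $U_{i,c}$ has at most $h/\Pi(a,c)$ nonexceptional elements in $I_a$.

Apply the symmetric procedure to the down-sets. Then, for $c<a'$, every $D_{i,c}$ has at most $h/\Pi(c,a')$ nonexceptional elements in $I_{a'}$. In total there are at most $T^2\xi h=\varepsilon m$ exceptional solutions, and they belong to at most $\varepsilon m^2$ trade-offs.

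*Step 3: Distant intervals.* Let $a<a'$, and consider a trade-off between nonexceptional solutions $x\in I_a$ and $y\in I_{a'}$. There is an $i$ with $f_i(y)<f_i(x)$. Let $c$ be the integer in $[a,a']$ closest to $\lceil f_i(x)/h\rceil$. If $c>a$, then $x\in U_{i,c}$. If $c<a'$, then $y\in D_{i,c}$. For given $i$ and $c$, the number of such pairs is therefore at most
$$\frac{h^2}{\Pi(a,c)\,\Pi(c,a')}\le\frac{h^2M^*}{\Pi(a,a')}.$$
Summing over $i$ and $c$ gives at most $Tb^{(1+\varepsilon)j}h^2/\Pi(a,a')$ pairs.

Put $J=(1+5\varepsilon)j$, and call $(a,a')$ with $a\le a'$ *near* if $\ell_a+\dots+\ell_{a'}\le J$. All pairs $(a,a)$ are near. If $(a,a')$ is not near, then $T\le\varepsilon j$ implies
$$\log_b\Pi(a,a')>J-T-2\varepsilon j\ge(1+2\varepsilon)j .$$
The count above is then at most $T2^{-\varepsilon j}h^2\le\varepsilon h^2$. Together, the interval pairs that are not near contain at most $\varepsilon m^2$ trade-offs between nonexceptional solutions.

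*Step 4: Near intervals.* The number of near pairs is at most
$$\sum_{(a,a')\text{ near}}\frac12\Big(\frac{\ell_{a'}}{\ell_a}+\frac{\ell_a}{\ell_{a'}}\Big)\le J\sum_e\frac1{\ell_e}.$$
Here the first term is summed over $a'$ for fixed $a$, and the second over $a$ for fixed $a'$. Each near pair accounts for at most $h^2$ trade-offs, so
$$\operatorname{inc}(\mathcal F)\le JS+2\varepsilon m^2 .$$
Since $\operatorname{inc}(\mathcal F)\le m^2/2$, it follows that $jS\ge\operatorname{inc}(\mathcal F)-5\varepsilon m^2$. With (6), we get $2j\operatorname{inc}(\mathcal G)\ge\operatorname{inc}(\mathcal F)-9\varepsilon m^2$. Multiplying by $1-1/(2j)$ lowers the right-hand side by at most $m^2/(4j)\le\varepsilon m^2$, which gives the required bound. □

**LEMMA 3:** *Let $1/\varepsilon\ge12$, $b\ge2$ and $s\ge1$ be integers, and let $\xi=\varepsilon^3$. Suppose that in an instance with $h$ solutions, at most $b^s$ up-sets of size at most $\xi h$ cover all but at most $\xi h$ solutions. Then some $\varepsilon^{-2}b$-reduction keeps at least $(1-6\varepsilon)h^2/(2s)$ pairs. The same holds for down-sets.*

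PROOF: The statement for down-sets follows by negating all objectives. Put $w=h/s$, $\omega=\varepsilon w$ and $\nu=2/\varepsilon+4$, and note that $4\nu+1\le\varepsilon^{-2}$.

Suppose that a set $Z$ is covered by up-sets, each with at most $V$ elements in $Z$. Choose one of them, $S(x)$, containing each $x\in Z$. Their indicators keep $\{x,y\}$ unless $y\in S(x)$ or $x\in S(y)$. The number of kept pairs in $Z$ is thus at least
$$\binom{|Z|}2-|Z|(V-1)\ge\frac{|Z|^2}2-|Z|V.\tag{7}$$

We maintain a family of up-sets, initially the given one, and a set $Y$ of remaining solutions, initially all of them. A *round with threshold $W$* divides the family into groups and scans them. If the union of a group has more than $W$ elements in $Y$, these elements are removed from $Y$. At the end of the round, each group is replaced by its union. All members of the family then have at most $W$ elements in $Y$.

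Bundle the removals of a round into consecutive batches of $\nu$. The elements removed in one batch form a *full block*, which has more than $\nu W$ elements. The last fewer than $\nu$ removals form a *partial block*, possibly empty.

*Preliminary rounds.* Let $p\ge0$ be the least integer with $2^p\omega\ge\xi h$. Perform $p$ rounds with singleton groups and thresholds $2^{p-1}\omega,\dots,\omega$. During the round with threshold $W$, every member has at most $2W$ elements in $Y$. By (7), the number of pairs kept in a full block $Z$ is at least $|Z|W(\nu/2-2)\ge w|Z|$. A partial block has at most $2\nu W$ elements. The partial blocks of these rounds therefore contain at most $4\nu\xi h$ elements in total, and we do not count their pairs.

*Main rounds.* Perform $s$ rounds with threshold $\omega$, each using as few groups of size at most $b$ as possible. By (7) and $|Z|^2/2\ge w|Z|-w^2/2$, at least $(w-\omega)|Z|-w^2/2$ pairs are kept in a partial block $Z$. A full block has $|Z|>\nu\omega\ge2w$, so at least $(w-\omega)|Z|$ pairs are kept in it. After these rounds the family has a single member, and hence $|Y|\le\omega+\xi h$.

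The blocks that we count contain at least $h-(4\nu+1)\xi h-\omega\ge(1-2\varepsilon)h$ elements. The number of pairs kept in them is at least
$$(w-\omega)(1-2\varepsilon)h-\frac{sw^2}2\ge(1-6\varepsilon)\frac{h^2}{2s}.$$
Each block uses at most $\nu b$ indicators and is an up-set of the set $Y$ from which it was removed. Lemma 1(ii) applies to the partition consisting of the final $Y$, followed by the blocks in reverse order of removal. □

## Appendix C Proof of the Decomposition Theorem

PROOF OF THEOREM 4: Put $K=22/\varepsilon$, so that $\gamma=K^{-6}$. Let $\pi(x)$ be the number of solutions incomparable to $x$; then $\sum_x\pi(x)=2\operatorname{inc}(\mathcal F)$. Define the compliant functions
$$g^-(x)=|\{z:z\preceq_{\mathcal F}x\}|,\qquad g^+(x)=m+1-|\{z:x\preceq_{\mathcal F}z\}|.$$
The *range* $[g^-(x),g^+(x)]$ has length $\pi(x)$ and contains $f_1(x)$.

Let $\{x,y\}$ be a trade-off. No $z$ satisfies $y\preceq_{\mathcal F}z\preceq_{\mathcal F}x$, so $g^-(x)<g^+(y)$. Likewise $g^-(y)<g^+(x)$, and the two ranges intersect. Name the two solutions so that $\pi(y)\le\pi(x)$. Then
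$$|f_1(x)-f_1(y)|\le2\pi(x).\tag{8}$$
Call the trade-off *unbalanced* if $\pi(y)<\pi(x)/K$, and *balanced* otherwise.

*Unbalanced trade-offs.* If the range of $y$ lies in the interior of the range of $x$, then $\{g^-,g^+\}$ keeps the pair. Otherwise the range of $y$ contains an endpoint of the range of $x$, and $f_1(y)$ is within $\pi(x)/K$ of that endpoint. For given $x$, this leaves at most $2(2\pi(x)/K+1)\le6\pi(x)/K$ choices of $y$, since $\pi(x)/K>\pi(y)\ge1$. Hence at most $12\operatorname{inc}(\mathcal F)/K$ unbalanced trade-offs are not kept.

*Balanced trade-offs.* We use a randomly shifted dyadic partition, as in Arora (1998). For $\pi(x)>0$, let $\lambda(x)$ be the power of two in $[K\pi(x),2K\pi(x))$. Shift all dyadic intervals of integers by a common offset, chosen uniformly modulo the largest $\lambda(x)$. Call the shifted intervals *cells*, and place each solution $z$ at position $f_1(z)$. Any two cells are nested or disjoint.

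By (8), the solutions $x$ and $y$ lie in different cells of length $\lambda(x)$ with probability at most $2/K$. Fix a shift for which this happens for at most $2\operatorname{inc}(\mathcal F)/K$ trade-offs.

Call a cell of length $\lambda$ *dense* if it contains at least $\gamma\lambda^2$ trade-offs. The solution sets of the maximal dense cells are the required intervals. They are disjoint, and each has at most as many solutions as its cell has positions.

It remains to count the balanced trade-offs that lie in a cell $Q$ of length $\lambda_Q=\lambda(x)$ that is not dense. Both solutions of such a pair satisfy $\pi>\lambda_Q/(2K^2)$. Let $n_Q$ be the number of solutions in $Q$ with this property. The cell accounts for at most
$$\min\{\gamma\lambda_Q^2,\ n_Q^2\}\le\sqrt\gamma\,\lambda_Qn_Q$$
of these pairs. A solution $z$ lies in one cell of each length, and the powers of two below $2K^2\pi(z)$ sum to at most $4K^2\pi(z)$. Therefore
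$$\sqrt\gamma\sum_Q\lambda_Qn_Q\le K^{-3}\cdot4K^2\sum_z\pi(z)=\frac{8\operatorname{inc}(\mathcal F)}K .$$

The three losses add up to at most $22\operatorname{inc}(\mathcal F)/K=\varepsilon\operatorname{inc}(\mathcal F)$. □
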